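# Learning DNF with Arbitrary Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that DNF formulas are PAC-learnable with membership queries in polynomial time under every distribution whose *negative* examples are spread out. The only requirement is that no negative assignment is more than polynomially more likely than it is under the uniform distribution, or under some unknown bounded product distribution. Nothing is assumed about the positive examples. Jackson's Harmonic Sieve needs such a bound on all assignments, and the best running time we know of for the one-sided problem was quasi-polynomial.

The positive examples may even be chosen by an adversary. Our algorithm accepts all of them after polynomially many mistakes, and its false positive rate is small at all times. Combined with the monotone theory, this extends Bshouty's theorems on $\tau$-CDNF and on heavy clauses. The same method exactly learns every function that has a DNF and a CNF of width $k$, of any size, from membership queries alone in time $2^{O(k)}\mathrm{poly}(n)$.

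## 1 Introduction

Valiant [Val84] asked whether DNF formulas can be learned in polynomial time. For polynomial size DNF under arbitrary distributions, the algorithm of Klivans and Servedio [KS04] takes time $2^{\tilde O(n^{1/3})}$. Angluin and Kharitonov [AK95] showed, under a cryptographic assumption, that membership queries do not help to make this polynomial. It is therefore natural to ask how little we need to assume about the distribution.

Two kinds of answer are known. Jackson [J97] learned DNF with membership queries under the uniform distribution and under bounded product distributions. By running his algorithm with a smaller error, one can handle any distribution that is pointwise at most a polynomial times a given bounded product distribution. Heidari and Khardon [HK25] extended this Fourier approach to a class of tree Bayesian networks. These results restrict the positive and the negative examples alike.

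Bshouty's monotone theory [Bs93, Bs95] restricts only the negative examples. If polynomially many clauses of the target cover all but a mass $\tau$ of them, the target can be learned with error $\tau+\epsilon$. One clause of mass $1/\mathrm{poly}$ gives weak learning. This does not apply to the uniform distribution, under which a DNF may have no heavy clause. For arbitrary distributions, Alman, Nadimpalli, Patel and Servedio [ANPS25] gave quasi-polynomial algorithms that list-decode one term and that learn DNF whose terms all have the same width.

In this paper we show that Jackson's assumption is also needed only on the negative side. Let $f$ be an $s$-term DNF and let $D$ be a distribution such that

$$D(x)\le K\pi(x)\qquad\text{for every } x \text{ with } f(x)=0,$$

where $\pi$ is a bounded product distribution that the learner need not know. We learn $f$ under $D$ in time $\mathrm{poly}(n,s,K,1/\epsilon)$. The best earlier bound that we know of is $n^{O(\log(sK/\epsilon))}$. It is obtained by truncating the terms and enumerating all short terms, as in Verbeurgt's algorithm [Ver90].

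The positive examples may all lie in a set of exponentially small $\pi$-measure, and they may satisfy only very long terms. The Fourier coefficients of $f$ under $\pi$, estimated to polynomial accuracy, do not show this set. A hypothesis that is accurate under $\pi$ can be wrong on all of it.

Our hypothesis stores an approximation of $f$ that has nearly the right average on every subcube. On input $x$ it substitutes the bits of $x$ into this approximation one at a time. Each substitution can multiply the error on the term that $x$ satisfies by a constant. Before each substitution the hypothesis therefore *repairs* the approximation, which takes an error $\lambda$ on a short term to $\mathrm{poly}\cdot\lambda^{3/2}$. After each substitution it *learns the result again*, so that its description does not grow. Both operations barely increase the average, and this bounds the false positives.

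A long term has to be followed only from the time when logarithmically many of its literals remain. At that time its measure is so small that it can be inserted for every $x$. The inserted parts are learned from counterexamples.

Several ingredients come from earlier work. The fitting procedure is a weighted version of those of Trevisan, Tulsiani and Vadhan [TTV09] and Feldman [F12]. Gopalan, Nisan, Servedio, Talwar and Wigderson [GNSTW16] used noise and hypercontractivity to correct errors in functions of low sensitivity. Impagliazzo and Wigderson [IW98] alternated self-reduction with learning to keep a circuit small. One-sided error for DNF, with both errors measured under the same distribution, was studied by Kalai, Kanade and Mansour [KKM12].

We do not solve the problem for arbitrary distributions. Our hypotheses are circuits rather than DNF, and we have not tried to optimize the polynomials.

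Section 2 defines the models. Section 3 gives the fitting and repairing operations, and Section 4 builds the hypothesis from them. Section 5 gives the algorithm and the main theorem. Section 6 combines it with the monotone theory, and Section 7 gives the result on exact learning.

## 2 The Model

A *term* is a conjunction of literals on distinct variables, and its *width* is the number of literals. We regard it as a 0/1-valued function. The empty term is the constant 1. Except in Section 7, the target $f$ is a disjunction of at most $s$ terms over $\{0,1\}^n$, and the learner knows $n$ and $s$. A *membership query* returns $f(x)$ for an assignment $x$ chosen by the learner.

In PAC-learning with membership queries the learner also draws examples $(x,f(x))$, with $x$ from an unknown distribution $D$. With probability at least $1-\delta$ it must output a circuit $h$ with $\Pr_D[h\ne f]\le\epsilon$. A *positive counterexample* to $h$ is an assignment $x$ with $f(x)=1$ and $h(x)=0$.

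Fix a rational constant $0<c\le 1/2$. A product distribution $\pi=\pi_1\times\cdots\times\pi_n$ is *bounded* if each $\pi_i$ gives both values probability at least $c$. The degrees of our polynomials depend on $c$.

For a function $g$ on $\{0,1\}^t$, we write $\mathbf E[g]$ for its average under $\pi_1\times\cdots\times\pi_t$. A function on $\{0,1\}^0$ is a number. We write $g(\cdot,\sigma)$ for the function obtained by setting the last variable to $\sigma$. For functions with values in $[0,1]$ we put

$$g\vee g'=1-(1-g)(1-g')=g+(1-g)g'.$$

A bounded function is *estimable* if its value at any given point can be computed to within any $\alpha>0$, with failure probability $\delta$, in time polynomial in $1/\alpha$, $\log(1/\delta)$ and the parameters of the problem. The acceptance probability of a polynomial time randomized test is estimable. As usual, we ignore the rounding of real numbers to polynomially many bits.

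## 3 Two Operations on Bounded Functions

In this section $\pi$ is a given bounded product distribution, and all functions are defined on $\{0,1\}^t$ for some $t\le n$.

### 3.1 Fitting

Let $p_i=\pi_i(1)$ and

$$\chi_S(y)=\prod_{i\in S}\frac{y_i-p_i}{\sqrt{p_i(1-p_i)}}.$$

These functions form an orthonormal basis. We write $\hat F(S)=\mathbf E[F\chi_S]$. We use the algorithm of Kushilevitz and Mansour [KM93] in its version for product distributions.

**Lemma 1** [KST09; see also F12]**.** There is an algorithm that, given $\pi$, $\alpha$, $\delta$ and oracle access to $F:\{0,1\}^t\to[-1,1]$, runs in time $\mathrm{poly}(n,1/\alpha,\log(1/\delta))$ and outputs a vector $\tilde F$ as a list of its nonzero entries. With probability at least $1-\delta$, $|\tilde F(S)-\hat F(S)|\le\alpha$ for every $S$.

The next lemma replaces a function by one that has a short description and nearly the same weight on every term.

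**Lemma 2.** Let $0<\xi<1$. There is a procedure $\mathrm{Fit}(w,G)$ that takes estimable functions $w,G$ with values in $[0,1]$, runs in time polynomial in $n$, $1/\xi$, $\log(1/\delta)$ and the cost of estimating $w$ and $G$, and returns a function $\varphi$ with values in $[0,1]$ such that:

1. With probability at least $1-\delta$, every term $T$ satisfies $\big|\mathbf E[w(G-\varphi)T]\big|\le\xi$.
2. The function $\varphi$ has a description of size $\mathrm{poly}(n,1/\xi)$, and can be evaluated from it in time $\mathrm{poly}(n,1/\xi)$ without access to $w$ or $G$. These two polynomials do not depend on $w$ and $G$.

**Proof.** Let $d=\lceil c^{-1}\ln(1/\xi)\rceil$ and $\gamma=\xi2^{-d}$. Start with $\varphi=0$.

In each iteration, estimate all coefficients of $F=w(G-\varphi)$ to within $\gamma/4$. To do this, run Lemma 1 with $\alpha=\gamma/8$ and answer its queries by estimates in $[-1,1]$ of accuracy $\gamma/8$, repeating the answer when a query is repeated. We take the failure probability of an estimate small enough for a union bound over all $2^t$ points. The answers then come from one function that is within $\gamma/8$ of $F$ everywhere.

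If every estimated coefficient with $|S|\le d$ has absolute value less than $3\gamma/4$, stop. Otherwise we have a set $S$ and a sign $\sigma$ with $\sigma\hat F(S)\ge\gamma/2$. Replace $\varphi$ by $\varphi+\sigma\gamma\chi_S/2$, truncated to $[0,1]$.

Consider $\Psi=\mathbf E[w(G-\varphi)^2]$, which lies in $[0,1]$. Before truncation, the replacement changes $\Psi$ by

$$-\gamma\sigma\hat F(S)+\frac{\gamma^2}{4}\mathbf E[w\chi_S^2]\le-\frac{\gamma^2}{4}.$$

Truncation does not increase $\Psi$. So there are at most $4/\gamma^2$ replacements when all estimates are correct, and we halt after that many in any case. The list of pairs $(S,\sigma)$ describes $\varphi$. This proves (2).

At the end $|\hat F(S)|\le\gamma$ whenever $|S|\le d$. A term of width at most $d$ has at most $2^d$ nonzero coefficients. They are all on such sets and have absolute value at most 1. Hence $|\mathbf E[FT]|\le2^d\gamma=\xi$. For a wider term, $|\mathbf E[FT]|\le\mathbf E[T]\le(1-c)^d\le\xi$. $\Box$

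A call to Fit is *successful* if the inequality in (1) holds for every term.

### 3.2 Repairing

Let $k,s\ge1$ be integers and let $0<\theta\le1$. The other parameters are determined by these three:

$$\rho=\frac c2,\qquad \beta=\rho^k,\qquad M=\Big\lceil\frac{16}{\beta^2\theta}\Big\rceil,$$

$$\eta=\Big(\frac{c\beta^2}{192\,sM^2}\Big)^2,\qquad \xi=\frac{\eta}{8s},\qquad L=\Big\lceil\frac{24}{\beta}\ln\frac{2}{c\xi}\Big\rceil.$$

Notice that $\eta\le\theta/4$, and that $M$, $L$ and $1/\xi$ are at most $\mathrm{poly}(2^k,s,1/\theta)$. From now on Fit is always run with this $\xi$.

For $A\subseteq\{1,\dots,t\}$, let $g_A(y)$ be the average of $g$ when the coordinates in $A$ are fixed as in $y$ and the others are drawn from $\pi$. A *random set* $A$ contains each coordinate independently with probability $\rho$. The noise operator is $\mathcal Ng(y)=\mathbf E_A[g_A(y)]$.

**Lemma 3.** If $e$ has values in $[0,1]$, then $\mathbf E[(\mathcal Ne)^2]\le\mathbf E[e]^{3/2}$.

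**Proof.** The general hypercontractivity theorem [O14, Chapter 10] states that $\|\mathcal Ne\|_2\le\|e\|_{q/(q-1)}$ when $q>2$ and $\rho\le c^{1/2-1/q}/\sqrt{q-1}$. Take $q=4$ and use $e^{4/3}\le e$. $\Box$

**Definition 1.** Let $g$ have values in $[0,1]$. A *trial at $y$* chooses a random set $A$ and then $M$ independent points $z$, each equal to $y$ on $A$ and drawn from $\pi$ elsewhere. For each $z$ it tosses a coin that shows 1 with probability $g(z)$. The trial *passes* if all the coins show 1. The *repair* $\mathcal Rg(y)$ is the probability that at least $\beta L/4$ of $L$ independent trials at $y$ pass.

If $g$ can be evaluated in polynomial time, then $\mathcal Rg$ is estimable. The next lemma shows that repair adds little weight to any function. It also reduces the error on every short term on which the function is nearly 0 or nearly 1, without knowing which terms these are.

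**Lemma 4.** For every $g$ with values in $[0,1]$ we have:

1. $\mathbf E[(1-g)\,\mathcal Rg]\le\theta$.
2. If $T$ is a term of width at most $k$, $b\in\{0,1\}$ and $\mathbf E[\,|g-b|\,T]\le2\eta$, then $\mathbf E[\,|\mathcal Rg-b|\,T]\le c\xi$.

**Proof.** A trial at $y$ passes with probability $p(y)=\mathbf E_A[g_A(y)^M]$.

By Markov's inequality, $\mathcal Rg\le4p/\beta$. For fixed $A$, the function $g_A$ is the conditional expectation of $g$ given the coordinates in $A$. Therefore

$$\mathbf E[(1-g)g_A^M]=\mathbf E[(1-g_A)g_A^M]\le\frac1M.$$

Averaging over $A$ gives $\mathbf E[(1-g)\mathcal Rg]\le4/(\beta M)\le\theta$. This proves (1).

For (2), let $e=|g-b|\,T$. Call $y$ *good* if $T(y)=1$ and $\mathcal Ne(y)\le\beta/(2M)$. By Lemma 3 and Markov's inequality, the points of $T$ that are not good have measure at most

$$\Big(\frac{2M}{\beta}\Big)^2(2\eta)^{3/2}\le12\,\frac{M^2}{\beta^2}\,\eta^{3/2}=\frac{c\xi}{2}.$$

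Since $\exp(-\beta L/24)\le c\xi/2$, it is enough to show that $|\mathcal Rg(y)-b|\le\exp(-\beta L/24)$ for every good $y$.

Suppose $b=1$. With probability at least $\beta$, the set $A$ contains all the variables of $T$. In that case every point that agrees with $y$ on $A$ satisfies $T$. So $g_A(y)=1-e_A(y)$ and $g_A(y)^M\ge1-Me_A(y)$. Hence

$$p(y)\ge\beta-M\,\mathcal Ne(y)\ge\beta/2.$$

By the Chernoff bound, fewer than $\beta L/4$ trials pass with probability at most $\exp(-\beta L/16)$.

Suppose $b=0$. For every $A$, a random point that agrees with $y$ on $A$ satisfies $T$ with probability at least $c^k\ge2\beta$. So $g_A(y)\le1-2\beta+e_A(y)$. If $e_A(y)\le\beta$, then

$$g_A(y)^M\le\exp(-\beta M)\le\frac1{\beta M}\le\frac{\beta}{16}.$$

Also $\Pr_A[e_A(y)>\beta]\le\mathcal Ne(y)/\beta\le1/(2M)\le\beta/16$. Hence $p(y)\le\beta/8$. By the Chernoff bound, at least $\beta L/4$ trials pass with probability at most $\exp(-\beta L/24)$. $\Box$

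For a term $T$, let $T^{(t)}$ be the conjunction of its literals on the first $t$ variables. The following lemma bounds the effect of one substitution followed by fitting.

**Lemma 5.** Let $t\ge1$ and $b,\sigma\in\{0,1\}$, and let $G:\{0,1\}^t\to[0,1]$ satisfy $\mathbf E[\,|G-b|\,T^{(t)}]\le c\xi$. Suppose that setting variable $t$ to $\sigma$ falsifies no literal of $T$. If $g$ is returned by a successful call $\mathrm{Fit}(1,G(\cdot,\sigma))$, then

$$\mathbf E[\,|g-b|\,T^{(t-1)}]\le2\xi.$$

**Proof.** We have $T^{(t)}(\cdot,\sigma)=T^{(t-1)}$ and $\pi_t(\sigma)\ge c$. So $\mathbf E[\,|G(\cdot,\sigma)-b|\,T^{(t-1)}]\le\xi$. On $[0,1]$ the function $|z-b|$ equals $z$ or $1-z$. Thus replacing $G(\cdot,\sigma)$ by $g$ changes this expectation by at most $\xi$. $\Box$

## 4 The Hypothesis

Let $f$ be an $s$-term DNF, let $\pi$ be a given bounded product distribution, and let $0<\epsilon<1$. In Section 3.2 take

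$$\theta=\frac{\epsilon}{14n},\qquad k=\Big\lceil\frac1c\ln\frac s\theta\Big\rceil.$$

Then $s(1-c)^k\le\theta$, and $M$, $L$ and $1/\xi$ are $\mathrm{poly}(n,s,1/\epsilon)$.

A hypothesis consists of:

- a function $g_n$ returned by $\mathrm{Fit}(1,f)$;
- functions $u_t:\{0,1\}^t\to[0,1]$ for $0\le t<n$, called *patches*;
- strings $\omega_1,\dots,\omega_n$ of random bits.

Each patch will be 0 or the $\vee$ of polynomially many outputs of Fit. Figure 1 defines the value of the hypothesis.

> **Evaluate**$(x)$
>
> 1) $a_n\leftarrow g_n$.
>
> 2) For $t=n,n-1,\dots,1$:
>
> &emsp;2.1) $G_t\leftarrow a_t\vee\mathcal Ra_t$.
>
> &emsp;2.2) $g_{t-1}\leftarrow\mathrm{Fit}(1,G_t(\cdot,x_t))$, using the random bits $\omega_t$.
>
> &emsp;2.3) $a_{t-1}\leftarrow g_{t-1}\vee u_{t-1}$.
>
> 3) Return $h(x)=1$ if $a_0\ge1/2$, and $h(x)=0$ otherwise.

Figure 1: *Evaluating the hypothesis.*

The functions $a_t$ and $G_t$ are defined on $\{0,1\}^t$. They depend on the input only through $x_{t+1},\dots,x_n$.

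By Lemma 2(2), the time needed to evaluate $g_t$ is bounded by one fixed polynomial, and the evaluation makes no call to $G_{t+1}$. So $G_t$ is estimable within a polynomial that does not depend on $t$. It follows that Evaluate is a deterministic polynomial time algorithm that asks no membership queries, and $h$ is a polynomial size circuit.

**Definition 2.** The hypothesis is *valid* if the call that produced $g_n$ was successful and, for every $x\in\{0,1\}^n$, all the calls in step 2.2 are successful.

The input of the call that uses $\omega_t$ is independent of $\omega_t$. Suppose we give each call failure probability $\delta'/(n2^n)$ and draw the strings after $g_n$ and the patches are fixed. Then all the calls in step 2.2, for all $x$, are successful with probability at least $1-\delta'$.

Given $x$, call a term $T$ of $f$ *alive at $t$* if $x$ satisfies all the literals of $T$ on the variables $t+1,\dots,n$.

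**Lemma 6.** Let $h$ be valid and fix $x$. Let $T$ be alive at $t-1$, and let $T^{(t)}$ have width at most $k$. If $\mathbf E[(1-a_t)T^{(t)}]\le2\eta$, then

$$\mathbf E[(1-a_{t-1})T^{(t-1)}]\le2\xi.$$

**Proof.** Since $G_t\ge\mathcal Ra_t$, Lemma 4(2) gives $\mathbf E[(1-G_t)T^{(t)}]\le c\xi$. Now apply Lemma 5 with $b=1$ and use $a_{t-1}\ge g_{t-1}$. $\Box$

**Lemma 7.** Let $h$ be valid. Then:

1. $h(x)=1$ for every $x$ that satisfies a term of $f$ of width at most $k$.
2. If $\mathbf E[u_t]\le2\theta$ for all $t$, then $\Pr_\pi[f=0,\ h=1]\le\epsilon$.

**Proof.** Let $x$ satisfy a term $T$ of $f$ of width at most $k$. Since $fT=T$, we have $\mathbf E[(1-a_n)T]\le\xi$. As $2\xi\le2\eta$, Lemma 6 applies for $t=n,\dots,1$ in turn. The term $T^{(0)}$ is empty, so

$$a_0\ge1-2\xi. \tag{1}$$

This proves the first claim.

Now let $x$ be drawn from $\pi$, and write $a_t^x$ and $G_t^x$ to show the dependence on $x$. Let $m_t$ be the expectation over $x$ of $\mathbf E[a_t^x]$. The guarantee of Fit for the empty term gives

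$$\mathbf E[a_{t-1}^x]\le\mathbf E[G_t^x(\cdot,x_t)]+\xi+2\theta.$$

The function $G_t^x$ does not depend on $x_t$. So the average over $x_t$ of the first summand is $\mathbf E[G_t^x]$, and by Lemma 4(1) this is at most $\mathbf E[a_t^x]+\theta$. Thus $m_{t-1}\le m_t+4\theta$. Since $m_n\le\mathbf E[f]+\xi$, we get

$$m_0\le\mathbf E[f]+(4n+1)\theta.$$

The terms of width more than $k$ have total measure at most $\theta$. Together with (1), this gives $\mathbf E_x[f(x)(1-a_0^x)]\le2\xi+\theta\le2\theta$. Therefore

$$\mathbf E_x[(1-f(x))\,a_0^x]=m_0-\mathbf E[f]+\mathbf E_x[f(x)(1-a_0^x)]\le(4n+3)\theta\le\frac\epsilon2.$$

The second claim follows by Markov's inequality. $\Box$

## 5 The Algorithm

It remains to learn the patches. For a positive counterexample $x$, let

$$f_t(y)=f(y_1,\dots,y_t,x_{t+1},\dots,x_n),\qquad r_t=\mathbf E[f_t\,(1-a_t)].$$

The function $f_t$ is the disjunction of $T^{(t)}$ over the terms $T$ that are alive at $t$. The number $r_t$ is the weight of $f_t$ that the hypothesis misses, and it can be estimated with membership queries. The algorithm in Figure 2 finds the first moment in the evaluation at which $r_t$ is large, and adds the missing part to the patch $u_t$.

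> **One-Sided-Algorithm**
>
> 1) $g_n\leftarrow\mathrm{Fit}(1,f)$, and $u_t\leftarrow0$ for all $t$.
>
> 2) Draw new strings $\omega_1,\dots,\omega_n$ and announce the resulting hypothesis $h$.
>
> 3) When a positive counterexample $x$ is received:
>
> &emsp;3.1) Run Evaluate$(x)$ to obtain the functions $g_t$ and $a_t$.
>
> &emsp;3.2) Estimate each of $r_0,\dots,r_n$ to within $\eta/2$.
>
> &emsp;3.3) Let $t$ be the largest index whose estimate is at least $3\eta/2$.
>
> &emsp;3.4) $\varphi\leftarrow\mathrm{Fit}\big(1-u_t,\ f_t(1-g_t)\big)$.
>
> &emsp;3.5) $u_t\leftarrow u_t\vee\varphi$, and go to step 2.

Figure 2: *Learning DNF from positive counterexamples.*

Call a term $T$ of $f$ *long at $t$* if $T^{(t)}$ has width at least $k$. This does not depend on $x$. For $0\le t<n$ define

$$P_t=\sum_{T\text{ long at }t}\mathbf E[u_tT^{(t)}].$$

We always have $0\le P_t\le s(1-c)^k\le\theta$.

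**Lemma 8.** Suppose that $h$ is valid, the estimates in step 3.2 are accurate, and the call in step 3.4 is successful. Then the index $t$ of step 3.3 exists and is less than $n$. Step 3.5 increases $P_t$ by some amount $\Delta\ge\eta/2$, and increases $\mathbf E[u_t]$ by at most $2\Delta$.

**Proof.** Since $f(x)=1$ and $h(x)=0$, we have $r_0=1-a_0>1/2$. So $t$ exists. Also

$$r_n\le\sum_T\mathbf E[(1-g_n)T]\le s\xi=\eta/8,$$

so $t<n$. By the choice of $t$,

$$r_t\ge\eta=8s\xi\qquad\text{and}\qquad r_{t+1}\le2\eta.$$

Let $T$ be alive at $t$ and not long at $t$. Then $T^{(t+1)}$ has width at most $k$. The term $T$ is also alive at $t+1$, so $T^{(t+1)}\le f_{t+1}$ and

$$\mathbf E[(1-a_{t+1})T^{(t+1)}]\le r_{t+1}\le2\eta.$$

By Lemma 6, $\mathbf E[(1-a_t)T^{(t)}]\le2\xi$. Now $f_t$ is at most the sum of $T^{(t)}$ over the terms alive at $t$. It follows that

$$\sum_{T\text{ alive and long at }t}\mathbf E[(1-a_t)T^{(t)}]\ge r_t-2s\xi. \tag{2}$$

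The product of the two arguments of Fit in step 3.4 is $f_t(1-a_t)$, and step 3.5 adds $(1-u_t)\varphi$ to $u_t$. So for every term $U$, the increase in $\mathbf E[u_tU]$ is within $\xi$ of $\mathbf E[f_t(1-a_t)U]$.

Apply this to $U=T^{(t)}$ for each $T$ that is long at $t$. The quantity $\mathbf E[f_t(1-a_t)T^{(t)}]$ is nonnegative, and it equals the corresponding summand of (2) when $T$ is alive. Hence

$$\Delta\ge r_t-3s\xi\ge\tfrac58r_t\ge\eta/2.$$

Taking $U$ to be the empty term, we see that $\mathbf E[u_t]$ increases by at most $r_t+\xi\le\frac98r_t\le2\Delta$. $\Box$

**Theorem 9.** Let $f$ be an $s$-term DNF and let $\pi$ be a given bounded product distribution. Suppose the positive counterexamples are chosen by an adversary who sees the hypotheses. With probability at least $1-\delta$, One-Sided-Algorithm has the following properties.

1. It receives at most $\mathrm{poly}(n,s,1/\epsilon)$ positive counterexamples.
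2. Every hypothesis $h$ that it announces satisfies $\Pr_\pi[f=0,\ h=1]\le\epsilon$.
3. Its total running time is $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$.

**Proof.** Choose the failure probabilities so that, with probability at least $1-\delta$, the assumptions of Lemma 8 hold throughout the first $\lfloor1/\eta\rfloor+1$ passes through steps 2 and 3.

Each counterexample increases $\sum_tP_t$ by at least $\eta/2$, and this sum is at most $n\theta\le1/2$. So there are at most $1/\eta$ counterexamples.

The patches start at 0, so Lemma 8 also gives $\mathbf E[u_t]\le2P_t\le2\theta$ at all times. Property (2) now follows from Lemma 7.

Each patch is the $\vee$ of at most $1/\eta$ outputs of Fit. Hence every step takes polynomial time. $\Box$

In particular, if the adversary continues for as long as it can, the last hypothesis satisfies $f\Rightarrow h$ on the whole cube.

We now turn to the PAC-model. In the next theorem the two kinds of error are measured under two unrelated distributions.

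**Theorem 10.** Let $f$ be an $s$-term DNF, $\pi$ a given bounded product distribution and $D$ any distribution. From membership queries and examples drawn from $D$, we can find in time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$ a hypothesis $h$ that with probability at least $1-\delta$ satisfies

$$\Pr_D[f=1,\ h=0]\le\epsilon\qquad\text{and}\qquad\Pr_\pi[f=0,\ h=1]\le\epsilon.$$

**Proof.** Run One-Sided-Algorithm with failure probability $\delta/2$, and let $N=\lfloor1/\eta\rfloor+1$. Test each hypothesis on $\lceil\epsilon^{-1}\ln(2N/\delta)\rceil$ new examples. If one of them is a positive counterexample, give it to the algorithm. Otherwise output the hypothesis.

A hypothesis that violates the first inequality passes the test with probability at most $\delta/(2N)$. By Theorem 9 there are at most $N$ hypotheses, and all of them satisfy the second inequality. $\Box$

The next lemma shows that the learner does not have to know $\pi$.

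**Lemma 11.** Let $K\ge1$, and suppose $D(x)\le K\pi(x)$ for every $x$ with $f(x)=0$, where $\pi$ is an unknown bounded product distribution. From $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ examples we can compute a bounded product distribution $\pi'$ such that, with probability at least $1-\delta$,

$$\Pr_{x\sim D}[f(x)=0\text{ and }D(x)>K'\pi'(x)]\le\epsilon,$$

where $\kappa=K/\epsilon$ and $K'=K\kappa(3\kappa)^{2/c}$.

**Proof.** Let $q$ be the mean vector of the negative examples drawn, with each entry truncated to $[c,1-c]$. Let $\pi'$ be the product distribution with mean $q$. If no negative example is drawn, let $\pi'$ be uniform. We may assume that $\Pr_D[f=0]>\epsilon$, since otherwise the claim is trivial.

Let $D^-$ be $D$ conditioned on $f=0$, so that $D^-\le\kappa\pi$. Let $\mu$ and $p$ be the mean vectors of $D^-$ and $\pi$. For every vector $v$, Jensen's inequality and Hoeffding's lemma give

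$$\langle v,\mu-p\rangle\le\ln\mathbf E_{x\sim D^-}\big[\exp\langle v,x-p\rangle\big]\le\ln\kappa+\|v\|_2^2/8.$$

Taking $v=4(\mu-p)$ gives $\|\mu-p\|_2^2\le\frac12\ln\kappa$.

With probability at least $1-\delta$, the empirical mean is within squared distance $1/2$ of $\mu$. Truncation can only move it closer to $p$. So $\|q-p\|_2^2\le\ln\kappa+1$, and

$$\mathbf E_{x\sim\pi}\Big[\frac{\pi(x)}{\pi'(x)}\Big]=\prod_i\Big(1+\frac{(p_i-q_i)^2}{q_i(1-q_i)}\Big)\le\exp\Big(\frac2c\|q-p\|_2^2\Big)\le(3\kappa)^{2/c}.$$

By Markov's inequality, the set on which $\pi/\pi'>\kappa(3\kappa)^{2/c}$ has $\pi$-measure at most $1/\kappa$. Its negative points have $D$-measure at most $K/\kappa=\epsilon$. Every other negative point has $D(x)\le K'\pi'(x)$. $\Box$

We can now state the main result.

**Theorem 12.** Let $f$ be an $s$-term DNF and let $K\ge1$ be given. Let $D$ be any distribution for which some bounded product distribution $\pi$ satisfies

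$$D(x)\le K\pi(x)\qquad\text{whenever } f(x)=0.$$

Then $f$ is PAC-learnable with membership queries under $D$ in time $\mathrm{poly}(n,s,K,1/\epsilon,\log(1/\delta))$. The learner knows neither $D$ nor $\pi$.

**Proof.** Apply Lemma 11 with $\epsilon/3$ to obtain $\pi'$ and $K'$. Apply Theorem 10 to $\pi'$ and $D$ with accuracy $\epsilon/(3K')$. Use failure probability $\delta/2$ in each.

Under $D$, the false negatives have mass at most $\epsilon/3$. The false positives with $D(x)\le K'\pi'(x)$ have mass at most $\epsilon/3$. The remaining negative points have mass at most $\epsilon/3$. $\Box$

## 6 Weakly Learning DNF

Our hypotheses, like those of the monotone theory, accept almost all positive examples under any distribution. We can therefore take the conjunction of hypotheses of both kinds.

We use the following consequence of Theorem 13 and the proof of Lemma 6 in [Bs95]. Given an assignment $a$ and $\alpha>0$, one can find in polynomial time, with membership queries and examples from any $D$, a hypothesis $h_a$ with two properties:

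- With high probability, $\Pr_D[f=1,\ h_a=0]\le\alpha$.
- $h_a\Rightarrow C$ for every clause $C$ such that $f\Rightarrow C$ and $C(a)=0$.

**Theorem 13.** Let $f$ be an $s$-term DNF, and let $K,r\ge1$ and a bounded product distribution $\pi$ be given. Suppose the restriction of $D$ to $f^{-1}(0)$ is a sum $D_0+D_1+D_2$ of unknown nonnegative measures such that:

- $D_1\le K\pi$;
- there are $r$ clauses implied by $f$ such that every point in the support of $D_2$ falsifies one of them.

Then the following hold.

1. If $D_0$ has mass $\tau$, then $f$ is learnable with membership queries under $D$ with error $\tau+\epsilon$, in time $\mathrm{poly}(n,s,K,r,1/\epsilon,\log(1/\delta))$.
2. If $D_1+D_2$ has mass at least a given $\gamma>0$, then $f$ is learnable with membership queries under $D$ with error $1/2-\gamma/4$, in time $\mathrm{poly}(n,s,K,r,1/\gamma,\log(1/\delta))$.

**Proof.** Draw $m=\lceil(4r/\epsilon)\ln(4r/\delta)\rceil$ examples. With probability at least $1-\delta/4$, each of the $r$ clauses that has $\Pr_D[C=0]\ge\epsilon/(4r)$ is falsified by one of them. For each negative example $a$ drawn, find $h_a$ with $\alpha=\epsilon/(4m)$. Let $h^*$ be given by Theorem 10 with accuracy $\epsilon/(4K)$. Output

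$$h=h^*\wedge\bigwedge_ah_a.$$

The false negatives of $h$ have mass at most $\epsilon/2$. Its false positives have mass at most $\tau$ under $D_0$ and at most $\epsilon/4$ under $D_1$. A false positive in the support of $D_2$ falsifies one of the $r$ clauses with $\Pr_D[C=0]<\epsilon/(4r)$, so these points have mass at most $\epsilon/4$. This proves (1).

For (2), let $\nu=\Pr_D[f=0]$ and take $\epsilon=\gamma/4$. The error of $h$ is at most $\nu-3\gamma/4$, and the error of the constant 0 is $1-\nu$. So one of them has error at most $1/2-3\gamma/8$. Estimate both errors to within $\gamma/16$ and output the hypothesis with the smaller estimate. $\Box$

With $D_1=0$, the two parts give the $\tau$-CDNF theorem and the heavy clause theorem of [Bs95]. With $D=\pi$ and $D_0=D_2=0$, part (1) gives Jackson's theorem.

Part (2) also adds a necessary condition for hardness. If DNF is hard to learn weakly under $D$, then no $1/\mathrm{poly}$ part of the negative mass can have min-entropy $n-O(\log n)$.

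## 7 Exact Learning from Membership Queries

In this section $f$ has a DNF and a CNF in which all terms and clauses have width at most $k$. Equivalently, $f$ has certificate complexity at most $k$. We put no bound on the sizes of the two formulas.

The algorithms of the monotone theory [Bs93] take time that grows with the DNF size or, dually, with the CNF size. Both sizes can be $k^{\Omega(k)}$. For an example, take the conjunction of an AND of $j$ ORs and an OR of $j$ ANDs, where each inner gate reads its own $j$ variables. This function has width at most $2j$, and both of its sizes are at least $j^j$.

Lemma 4 repairs zeros as well as ones, and this removes the dependence on size.

**Theorem 14.** A function that has a DNF and a CNF of width at most $k\ge1$ is exactly learnable as a circuit, from membership queries alone and with probability at least $1-\delta$, in time $2^{O(k)}\mathrm{poly}(n,\log(1/\delta))$.

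**Proof.** Let $\pi$ be uniform, and take the parameters of Section 3.2 with this $k$, $c=1/2$ and $s=\theta=1$. Then $M$, $L$ and $1/\xi$ are $2^{O(k)}$.

Compute $g_n=\mathrm{Fit}(1,f)$. On input $x$, the hypothesis computes

$$g_{t-1}=\mathrm{Fit}\big(1,(\mathcal Rg_t)(\cdot,x_t)\big),\qquad t=n,\dots,1,$$

and returns 1 exactly when $g_0\ge1/2$. As in Section 4, we fix its random bits so that, with probability at least $1-\delta$, all the calls are successful for all $x$. The bound on the running time follows from Lemma 2.

Fix $x$ and let $b=f(x)$. There is a term $T$ of width at most $k$ such that $T(x)=1$ and $f=b$ on all of $T$. So $\mathbf E[\,|g_n-b|\,T]\le\xi$. By Lemma 4(2), Lemma 5 and induction,

$$\mathbf E[\,|g_t-b|\,T^{(t)}]\le2\xi\qquad\text{for } t=n,\dots,0.$$

For $t=0$ this says that $|g_0-b|\le2\xi<1/2$. Hence the hypothesis returns $f(x)$. $\Box$

In particular, the functions of certificate complexity $O(\log n)$ are exactly learnable in polynomial time.
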